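# Glial network geometry sets the diffusion needed for a linearly stable critical state in a rate model of excitable units

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of excitable units can be held at criticality by a resource that its synapses consume and that diffuses on a second, glial network. How fast must this diffusion be? We answer this for the noise-free rate equations of the model of Virkar, Restrepo, Shew and Ott. We take identical cells, $k\ge2$ inputs per neuron, small diffusion per time step, and parameters for which their 3-dimensional map is stable. Without glial diffusion, the critical fixed point is linearly unstable on every such network with no self-connections. For $N$ randomly wired neurons, with $k$ between a fixed power of $N$ and $N/2$, we find the diffusion threshold on periodic $d$-dimensional glial lattices. It is proportional to the root mean square of the inverse nonzero Laplacian eigenvalues. This factor is bounded for $d\ge5$, grows like $\sqrt{\log N}$ for $d=4$, and grows like $N^{2/d-1/2}$ for $d\le3$. The threshold is sharp exactly when $d\ge4$. For $k$ proportional to $N$, the same formula gives a sharp threshold for dense Erdős–Rényi glial networks.

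## I. INTRODUCTION

Several feedback mechanisms have been proposed to keep excitable networks near their critical point. In the mechanism of Virkar, Restrepo, Shew and Ott [1,2], synaptic strength is proportional to a resource that firing depletes and a network of glial cells replenishes. Ref. [1] reduces the homogeneous system to a 3-dimensional map and finds when its critical fixed point is stable. The glial diffusion rate $D_G$ cancels out of this map, and transport is invoked only to compensate for heterogeneity or learning. If all cells are identical, is transport needed at all, and if so, how much?

Here we show that the rate equations of the model do need transport for linear stability, and we compute how much for large randomly wired networks. A glial cell pays for the spikes of presynaptic neurons, but its resource controls the firing of the postsynaptic neuron. The feedback is therefore negative on average but not cell by cell, and it amplifies some nonuniform perturbations.

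It is known that homeostatic control can destabilize a recurrent network [3], and that astrocytic diffusion can stabilize bumps in a neural field [4]. The closest mathematical work concerns the sum of a normal matrix, with eigenvalues $d_j$, and a random matrix with entries of variance $g^2$. Its spectrum is described by the condition $\sum_j g^2/|z-d_j|^2\ge1$ [5,6]. Applied formally to the slow modes that we derive, this condition gives our threshold.

The rigorous versions of this condition [7–11] assume independent entries and a deterministic part that is bounded relative to the random part, in norm or in mean square. Our entries are dependent and may be sparse. At threshold on a lattice with $d\le4$, the deterministic part is also unbounded, and a vanishing fraction of the modes decides stability. We prove that the condition remains sharp for $d=4$, and that for $d\le3$ it gives the right order of magnitude but is not sharp.

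Like Refs. [11,12], we use second moments of the characteristic polynomial. For matrices with independent identically distributed entries, the Gaussian fluctuations of its logarithm outside the spectrum are known [12,13]. We follow these fluctuations very close to the spectral edge and show that they force an eigenvalue to lie there.

## II. MODEL

There are $N$ neurons and $N$ glial cells. Neuron $n$ receives synapses from a set $I_n$ of $k\ge2$ neurons, and glial cell $n$ serves these synapses. The glial network is connected, and its Laplacian $L$ has eigenvalues $0=\ell_1<\ell_2\le\dots\le\ell_N$.

*Rate equations*: In the model of Ref. [1], we give all synapses the same intrinsic weight $w$, omit the small external input, and replace each binary state by its firing probability:

$$s_n^{t+1}=\sigma\Big(w\sum_{m\in I_n}R^t_{nm}s^t_m\Big),\tag{1}$$

$$R_n^{t+1}=R_n^t+C_1-D_G(LR^t)_n+D_S\sum_{m\in I_n}(R^t_{nm}-R^t_n),\tag{2}$$

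$$R_{nm}^{t+1}=R_{nm}^t+D_S(R_n^t-R_{nm}^t)-C_2s_m^t.\tag{3}$$

Here $R_n$ and $R_{nm}$ are the glial and synaptic resources, and $\sigma(x)=\min\{1,\max\{0,x\}\}$. The constants $w,C_1,C_2,D_S$ are positive and $D_G\ge0$.

On uniform states, with $\lambda=kwR_{nm}$, these equations reduce to the 3-D map without noise of Ref. [1]. The critical fixed point, $\lambda=1$, is

$$s_n=\bar S=\frac{C_1}{kC_2},\qquad R_{nm}=\frac1{kw},\qquad R_n=\frac1{kw}+\frac{C_1}{kD_S}.$$

We call it *stable* if all eigenvalues of the Jacobian of Eqs. (1)–(3) have modulus less than one. We call it *unstable* if some eigenvalue has modulus greater than one.

*Assumptions*: Write $\gamma=wC_1$ and fix $\kappa\in(0,1/2)$. All model parameters may depend on $N$.

(i) We have $C_1<kC_2$ and
$$\gamma(1-kD_S)^2<D_S[1-k(k+1)D_S].\tag{4}$$
Both inequalities are among the conditions for the 3-D map in Ref. [1]. Inequality (4) implies $\gamma<D_S<1/[k(k+1)]$.

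(ii) Diffusion per time step is small: $D_G\ell_N\le1/2$.

(iii) The $I_n$ are independent uniform $k$-subsets of $\{1,\dots,N\}$, with $k\le N/2$. Either $k\ge\kappa N$, or else $k\ge N^\kappa$ and the glial network is vertex-transitive.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c,C$ may depend on $\kappa$ and on numbers declared fixed, but not on $N$ or the model parameters. "With high probability" means with probability tending to one as $N\to\infty$.

## III. DIFFUSION THRESHOLD

Our first result holds for networks of any size and involves no randomness.

**Theorem 1.** *Assume (i), and let the $I_n$ be any $k$-sets with $n\notin I_n$. If $D_G=0$, the critical fixed point is unstable.*

For random wiring, the required diffusion is governed by

$$\boxed{D_c=wC_1\sqrt{k\Big(1-\frac kN\Big)B},\qquad B=\frac1{N-1}\sum_{j\ge2}\frac1{\ell_j^2}.}\tag{5}$$

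Let $\beta=D_c/D_G$, and let $f=\ell_2^{-2}/\sum_{j\ge2}\ell_j^{-2}$ be the fraction of $B$ carried by the slowest mode.

**Theorem 2.** *Assume (i)–(iii) and fix $\delta\in(0,1)$. If $\beta\le1-\delta$, the critical fixed point is stable with probability at least $1-C(\beta^2f+1/N)^c$.*

For the other direction, define

$$\nu^2=\frac{N-k}{kN(N-1)},\qquad g=\nu\gamma,\qquad\alpha_j=\frac{D_G\ell_j}{k},$$

so that $\beta^2=\sum_{j\ge2}g^2/\alpha_j^2$. If $0\le D_G<D_c$, there is a unique $u_*>0$ with

$$\sum_{j\ge2}\frac{g^2}{(u_*+\alpha_j)^2}=1.\tag{6}$$

Put
$$p_j=\frac{u_*}{u_*+\alpha_j},\qquad M=\sum_{j\ge2}p_j^2,\qquad\Delta=\frac1M\sum_{j\ge2}p_j^3.$$
The number $M$ measures how many modes contribute to Eq. (6).

**Theorem 3.** *Assume (i)–(iii) and $0\le D_G<D_c$. Suppose that $M\to\infty$ and $\log\Delta/\log M\to0$. For each fixed $\varepsilon>0$, with high probability the Jacobian has an eigenvalue within $\varepsilon u_*$ of $1+u_*$. In particular, the critical fixed point is unstable with high probability.*

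We call the threshold *sharp* if, for every fixed $\delta>0$, the fixed point is with high probability stable when $D_G\ge(1+\delta)D_c$ and unstable when $D_G\le(1-\delta)D_c$.

**Theorem 4.** *Assume (i)–(iii).*

*(a) If $\ell_N/\ell_2$ stays bounded, the threshold is sharp.*

*(b) On the periodic cubic lattice of fixed dimension $d\ge4$, the threshold is sharp.*

*(c) On the periodic cubic lattice of dimension $d\le3$, the fixed point is with high probability stable if $D_G/D_c\to\infty$ and unstable if $D_G/D_c\to0$. For every fixed ratio $D_G/D_c>1$, the probability of instability has positive lower limit.*

Part (a) includes Erdős–Rényi glial networks with fixed edge probability $q$, as used in Ref. [1], when $k\ge\kappa N$. With high probability, all their nonzero Laplacian eigenvalues are $(1+o(1))Nq$.

On a lattice of side $N^{1/d}$, the eigenvalues are $\sum_{i=1}^d4\sin^2(\pi m_i/N^{1/d})$, and summation gives

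$$B\sim\begin{cases}N^{4/d-1}(2\pi)^{-4}\sum_{m\in\mathbb Z^d\setminus\{0\}}|m|^{-4},&d\le3,\\[2pt](\log N)/(32\pi^2),&d=4,\\[2pt]\int_{[0,1]^d}\big(\sum_i4\sin^2\pi x_i\big)^{-2}dx,&d\ge5.\end{cases}\tag{7}$$

The same sum singles out four dimensions in the Larkin and Imry–Ma arguments for random fields [14].

## IV. 3N-DIMENSIONAL MAP

*Linearization*: Let $P_{nm}=1/k$ for $m\in I_n$ and $P_{nm}=0$ otherwise. Let $\hat s$ and $\hat R$ be the perturbations of the rates and glial resources. Let $\hat Q_n$ be the perturbation of $\sum_{m\in I_n}R_{nm}$. These obey a closed linear map,

$$\begin{aligned}\hat s^{t+1}&=P\hat s^t+w\bar S\hat Q^t,\\ \hat R^{t+1}&=(1-kD_S-D_GL)\hat R^t+D_S\hat Q^t,\\ \hat Q^{t+1}&=(1-D_S)\hat Q^t+kD_S\hat R^t-kC_2P\hat s^t,\end{aligned}$$

whose matrix we call $J$. Perturbations with $\hat s=\hat R=\hat Q=0$ are multiplied by $1-D_S$, so $J$ decides stability.

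Write $z=1+u$. On the $j$th Laplacian mode, the resource block of $z-J$ has determinant

$$(u+D_S)(u+kD_S+D_G\ell_j)-kD_S^2=(u+a_j)(u+b_j).$$

This quadratic is negative at $u=-D_S$ and at $u=-kD_S-D_G\ell_j$. Also $a_jb_j=D_SD_G\ell_j$ and $a_j+b_j=(k+1)D_S+D_G\ell_j\le1$. Hence $0\le a_j<D_S$ and $kD_S<b_j\le1$.

Eliminating the resources gives

$$\det(z-J)=z^N\det(I-hP)\prod_{j\ge1}(u+a_j)(u+b_j),\tag{8}$$

where $h$ is the function of $L$ with eigenvalues

$$h_j(z)=\frac1z\Big[1-\frac{\gamma(1-\mu_j)}{u+a_j}-\frac{\gamma\mu_j}{u+b_j}\Big],\qquad\mu_j=\frac{D_S-a_j}{b_j-a_j}\in\Big[0,\frac1k\Big].\tag{9}$$

*Proof of Theorem 1*: For $D_G=0$, the matrix $h$ is a scalar, with $a=0$, $b=(k+1)D_S$ and $\mu=1/(k+1)$. The matrix $P$ has trace zero and eigenvalue one, so it has an eigenvalue $\lambda'$ with negative real part. By Eq. (8), it suffices to solve $h=1/\lambda'$ in the half-disc $\Omega=\{\operatorname{Re}u>0,\ |u|<1/2\}$.

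On $\partial\Omega$, the first term of $h$ has real part $\operatorname{Re}(1/z)\ge2/3$. On the circular arc, the other two terms have total modulus at most $2\gamma\le1/3$. On the diameter, the second term has positive real part and the third has modulus at most $1/9$. Thus $\operatorname{Re}h>0$ on $\partial\Omega\setminus\{0\}$.

Moreover, $h\to\infty$ as $u\to0$, and $h<0$ for small $u>0$. The intersection of $h(\Omega)$ with the open left half-plane is therefore nonempty, open and relatively closed. So it is the whole half-plane. ∎

*Removing the uniform mode*: Write $P=\mathbf 1\mathbf 1^T/N+\nu X$, so that $X\mathbf 1=0$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and put

$$H(z)=\nu\Pi h(z),\qquad F(z)=\det(I-XH(z)).$$

Since $\mathbf 1$ is an eigenvector of $hP$, we have $\det(I-hP)=(1-h_1)F$. Equation (8) becomes

$$\det(z-J)=\mathcal P(z)\,F(z)\,z^{N-1}\prod_{j\ge2}(u+a_j)(u+b_j),\tag{10}$$

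where $\mathcal P=u^3+(k+1)D_Su^2+\gamma u+\gamma kD_S$ is the characteristic polynomial of the 3-D map.

Write $\mathcal P=z^3+c_2z^2+c_1z+c_0$. Jury's test places its roots in the open unit disc if $\mathcal P(1)>0>\mathcal P(-1)$ and $|c_1-c_0c_2|<1-c_0^2$. Under (i), the first condition holds and $c_1-c_0c_2>0$. The second condition then reduces to (4). So for $D_G>0$, the eigenvalues of $J$ in $|z|\ge1$ are exactly the zeros of $F$ there. For $D_G=0$, the same holds in $|z|>1$.

*Slow modes*: For $|z|\ge1$ and $0\le a\le1$,

$$|u+a|\ge a,\qquad |u+a|\ge(|u|+a)/3.\tag{11}$$

Put $\alpha_j'=D_G\ell_j/(k+1)$. If $D_G=0$, then $a_j=\alpha'_j=\alpha_j=0$. Otherwise, for $j\ge2$,

$$\frac1{a_j}-\frac1{\alpha_j'}=\frac1{D_S}-\frac1{b_j}\in\Big[0,\frac1{D_S}\Big].\tag{12}$$

In both cases, (11) gives $|(u+a_j)^{-1}-(u+\alpha_j')^{-1}|\le1/D_S$ and $|(u+\alpha_j)/(u+\alpha_j')-1|\le1/k$. Using $\gamma<D_S$ and $|1/z-1|\le|u|$ in Eq. (9), we obtain

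$$h_j=-\big(1+O(1/k)\big)\frac{\gamma}{u+\alpha_j}+O(1).$$

Let $G(z)$ be the function of $L$ that vanishes on $\mathbf 1$ and has eigenvalues $-g/(u+\alpha_j)$ for $j\ge2$. Since $(N-1)\nu^2\le1/k$,

$$\|H-G\|_F\le Ck^{-1/2}(1+\|G\|_F).\tag{13}$$

Finally, differentiating Eq. (9) gives

$$|h_j'(e^{i\theta})|\le1+\frac{C\gamma}{(|\theta|+a_j)^2},\qquad|\theta|\le\pi.\tag{14}$$

## V. RANDOM WIRING

*Moments*: Under (iii), the rows $x_n^T$ of $X$ are independent, with mean zero and covariance $\Pi$. For every complex matrix $V$,

$$\mathbb E\|x_n^TV\|^4\le\chi\|V\|_F^4,\qquad\chi=10N/k.\tag{15}$$

By Minkowski's inequality, it suffices to check this for a real unit vector $\phi\perp\mathbf 1$. Then $k\nu\,x_n^T\phi=\sum_{m\in I_n}\phi_m$. The mean of a convex function of such a sum can only increase if we sample with replacement [15, Theorem 4]. Its fourth moment is therefore at most $k/N+3k^2/N^2$. Since $k^2\nu^2\ge k/(2N)$, (15) follows.

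Let $\phi_j$ be a real orthonormal eigenbasis of $L$, and put $\eta_j=\nu h_j$. For $S\subset\{2,\dots,N\}$, let $X_S=(\phi_i^TX\phi_j)_{i,j\in S}$. Then

$$F=\sum_S(-1)^{|S|}\det X_S\prod_{j\in S}\eta_j.\tag{16}$$

Each minor is affine in each row $x_n$, so the second moments of the minors are the same as for Gaussian rows. For Gaussian rows, the $\phi_i^TX\phi_j$ with $i,j\ge2$ are independent standard normal variables. Hence the minors are orthogonal and $\mathbb E(\det X_S)^2=|S|!$. It follows that

$$\mathbb E|F|^2=\int_0^\infty e^{-t}\prod_{j\ge2}(1+t|\eta_j|^2)\,dt,\qquad\mathbb E|F'|^2\le\|H'\|_F^2\sum_{m\ge1}m^2\|H\|_F^{2m-2}.\tag{17}$$

For the inequality, the terms with $|S|=m$ contribute at most $\|\partial_z\eta^{\otimes m}\|^2$.

Our error terms will be measured by

$$\epsilon(H)=\|H^*H\|_F^2+\chi\sum_n\|He_n\|^4,$$

where the $e_n$ are the coordinate vectors. The sum over $n$ is at most $\|H^*H\|_F^2$, and it equals $\|H\|_F^4/N$ on a vertex-transitive network. In either case of (iii), (13) therefore gives

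$$\epsilon(H)\le C(\|G\|^2+1/k)\qquad\text{when }\|G\|_F\le2.\tag{18}$$

*Revealing one neuron at a time*: Let $X_n$ be $X$ with all rows after the $n$th set to zero, and let $F_n=\det(I-X_nH)$. Starting from $T_0=H$, define

$$t_n=T_{n-1}e_n,\qquad\xi_n=x_n^Tt_n,\qquad T_n=(I+t_ny_n^T)T_{n-1}.$$

Here $y_n=x_n/(1-\xi_n)$ if $|\xi_n|\le1/4$, and $y_n=x_n$ otherwise. As long as all $|\xi_i|\le1/4$, the rank-one update formulas give

$$T_n=H(I-X_nH)^{-1},\qquad F_n=\prod_{i\le n}(1-\xi_i).\tag{19}$$

The vector $t_n$ is orthogonal to $\mathbf 1$ and depends only on the first $n-1$ rows. Tildes will denote the same objects built from a second matrix $\tilde H$.

**Lemma.** *Let $H,\tilde H$ be deterministic complex matrices with columns orthogonal to $\mathbf 1$. Suppose that $\|H\|_F^2,\|\tilde H\|_F^2\le1-\delta$, where $0<\delta\le1/2$, and let $\epsilon\ge\epsilon(H)+\epsilon(\tilde H)$. With probability at least $1-C\delta^{-C}\epsilon^{1/3}$,*

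$$\max_n|\xi_n|\le\frac14,\qquad\sum_n\|t_n\|^2\le2\log\frac2\delta,\qquad\chi\sum_n\|t_n\|^4\le\epsilon^{2/3},\tag{20}$$

$$\Big|\prod_n(1+\tilde t_n^*t_n)^{-1}-(1-\operatorname{tr}\tilde H^*H)\Big|\le\epsilon^{1/6}.\tag{21}$$

*Moreover, for $r>0$,*

$$\mathbb P\big(\min_n|F_n|<r\big)\le C\delta^{-C}(\epsilon^{1/3}+r^8).\tag{22}$$

*The constant $C$ is absolute.*

*Proof.* Put $\rho=\epsilon^{1/3}$. We may assume $\sqrt\rho\le\delta/2$, since otherwise the bounds are trivial. Define

$$m_n=\|t_n\|^2+\|\tilde t_n\|^2,\qquad\mathcal A_n=\sum_{i\le n}m_i,\qquad\mathcal B_n=\chi\sum_{i\le n}m_i^2.$$

Let $V_n$ consist of columns $n+1,\dots,N$ of $T_n$, and let $\mathcal S_n=\|V_nV_n^*\|_F^2$. With $\Lambda=1+4\log(2/\delta)$, call step $n$ *regular* if

$$\mathcal A_n\le\Lambda,\quad\mathcal B_n\le\rho^2,\quad\mathcal S_{n-1}+\tilde{\mathcal S}_{n-1}\le\rho^2,\quad\|V_{n-1}\|_F,\|\tilde V_{n-1}\|_F\le1.$$

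Regularity is decided before row $n$ is revealed. Let $n_*\le N$ be the number of steps before the first irregular one.

In Steps 1–3 we drop the index from $x,y,t,\xi$, write $V_{n-1}=[t,V]$, and let $\mathbb E_n$ average over row $n$. We repeatedly use (15) and $y=(1+O(\min\{1,|\xi|\}))x$. In particular, for vectors $\phi$ determined by earlier rows,

$$|\mathbb E_ny^T\phi|\le C\|t\|\|\phi\|,\qquad\mathbb E_n|y^T\phi|^2\le C\|\phi\|^2.$$

*Step 1: single columns.* A column $\phi$ of $T_{n-1}$ becomes $\phi+v$, with $v=t\,y^T\phi$. The inequality
$$\|\phi+v\|^4\le\|\phi\|^4+4\|\phi\|^2\operatorname{Re}\phi^*v+C\|\phi\|^2\|v\|^2+C\|v\|^4$$
gives
$$\mathbb E_n\|\phi+v\|^4\le(1+C\|t\|^2+C\chi\|t\|^4)\|\phi\|^4.$$
So $e^{-C(\mathcal A_n+\mathcal B_n)}\|T_ne_j\|^4$ is a supermartingale for each $j$, and likewise with tildes. Evaluate it at $n=j-1$ on the event $n_*\ge j-1$, and sum over $j$:

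$$\mathbb E\,\mathcal B_{\min\{n_*+1,N\}}\le Ce^{C\Lambda}\epsilon.\tag{23}$$

*Step 2: the unrevealed columns.* Put $Y=VV^*$. Then
$$\mathcal S_{n-1}=\|Y\|_F^2+2t^*Yt+\|t\|^4,\qquad V_nV_n^*=Y+ty^TY+Y\bar yt^*+\|y^TV\|^2tt^*.$$
Expanding the square,
$$\mathcal S_n\le\|Y\|_F^2+4\operatorname{Re}y^TY^2t+2\|y^TV\|^2t^*Yt+8\|t\|^2\|y^TY\|^2+2\|y^TV\|^4\|t\|^4.$$
At a regular step, $\mathbb E_n\|y^TV\|^2\le1+C\sqrt\chi\|t\|$. The main part of the third term is thus covered by the term $2t^*Yt$ in $\mathcal S_{n-1}$. Its remainder is bounded using $\sqrt\chi\|t\|\,t^*Yt\le\chi\|t\|^4+\|t\|^2\|Y\|_F^2$. Therefore
$$\mathbb E_n\mathcal S_n\le(1+C\|t\|^2)\mathcal S_{n-1}+C\chi\|t\|^4.$$
The process $e^{-C\mathcal A_n}\mathcal S_n-C\mathcal B_n$, stopped at $n_*$, is a supermartingale. With (23), this gives

$$\mathbb E(\mathcal S_{n_*}+\tilde{\mathcal S}_{n_*})\le Ce^{C\Lambda}\epsilon.\tag{24}$$

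*Step 3: an almost conserved quantity.* Put $q_n=\operatorname{tr}\tilde V_n^*V_n$, $c_n=\tilde t^*t$ and $Z=V\tilde V^*$. Then $\operatorname{tr}Z=q_{n-1}-c_n$, and expansion gives
$$1-q_n=(1-q_{n-1})(1+c_n)+c_n^2-\mathcal E_n,$$
$$\mathcal E_n=y^TZt+\tilde t^*Z\bar{\tilde y}+c_n\big(y^TZ\bar{\tilde y}-\operatorname{tr}Z\big).$$
At a regular step we have $\|Z\|\le\rho$, $\mathbb E_nx^TZx=\operatorname{tr}Z$ and $\mathbb E_n|x^TZx|^2\le\chi$. Hence
$$|\mathbb E_n\mathcal E_n|\le C(\rho m_n+\sqrt\chi\,m_n^{3/2}),\qquad\mathbb E_n|\mathcal E_n|^2\le C(\rho^2m_n+\chi m_n^2).$$
Summed over $n\le n_*$, these bounds are at most $C\Lambda\rho$ and $C\Lambda\rho^2$. Also $\sum_{n\le n_*}|c_n|^2\le\rho^2$.

The product $\mathcal Q_n=\prod_{i\le n}(1+c_i)$ is known before row $n$ is revealed, and $|\mathcal Q_n|^{-1}\le e^{2\Lambda}$ for $n\le n_*$. Separating drift and martingale parts, we find that

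$$\frac{1-q_{n_*}}{\mathcal Q_{n_*}}-(1-q_0)=\sum_{n\le n_*}\frac{c_n^2-\mathcal E_n}{\mathcal Q_n}\tag{25}$$

has $L^2$ norm at most $Ce^{C\Lambda}\rho$. The same argument applies to the pairs $(H,H)$ and $(\tilde H,\tilde H)$.

*Step 4: every step is regular.* By Markov's inequality, outside an event of probability $Ce^{C\Lambda}\rho$, the variables in (23) and (24) are at most $\rho^2$, and (25) has modulus at most $\sqrt\rho$ for all three pairs.

For the pair $(H,H)$, this gives $(1-\|V_{n_*}\|_F^2)/\mathcal Q_{n_*}\ge\delta/2$. Hence $\|V_{n_*}\|_F<1$ and
$$\sum_{n\le n_*}\|t_n\|^2\le2\log\mathcal Q_{n_*}\le2\log(2/\delta).$$
The same holds with tildes. If $n_*<N$, then $m_{n_*+1}\le\rho$ and step $n_*+1$ is regular, a contradiction. So $n_*=N$.

Since $q_N=0$, we obtain (21) and the last two bounds in (20). The first bound follows because the probability that $|\xi_n|>1/4$ for some $n\le n_*$ is at most $256\,\mathbb E\mathcal B_{n_*}\le256\rho^2$.

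Finally, $|1-\xi|^{-8}1_{\{|\xi|\le1/4\}}\le1+8\operatorname{Re}\xi+C|\xi|^2$ for all complex $\xi$. Thus
$$\prod_{i\le n}e^{-C\|t_i\|^2}|1-\xi_i|^{-8}1_{\{|\xi_i|\le1/4\}}$$
is a nonnegative supermartingale. Its maximal inequality, with (19) and (20), gives (22). ∎

## VI. STABILITY AND INSTABILITY

*Proof of Theorem 2*: Put $\tau=g/\alpha_2+\nu=\beta\sqrt f+\nu$. Since $1/N\le\nu\le N^{-1/2}$, it suffices to bound the failure probability by $C\tau^c$. We may assume that $\tau$ is small, so that $N$ and $k$ are large. On the unit circle, (11) gives $\|G\|_F\le\beta$, and then (13) gives $\|H\|_F^2\le1-\delta/2$.

We will show that, with the required probability,

$$|F_n-F_{n-1}|<|F_{n-1}|\quad\text{on }|z|=1,\text{ for all }n.\tag{26}$$

Each $F_n$ is analytic on $|z|\ge1$, including infinity, and $F_0=1$. Rouché's theorem then shows that $F=F_N$ has no zeros there.

Consider an arc with endpoint $z_0$ on which $\int\|H'\|_F\,d\theta\le v$. By (17) and Minkowski's inequality, $\mathbb E\sup|F-F(z_0)|^2\le Cv^2$, where the supremum is over the arc. Since $F_n$ is the conditional expectation of $F$ given the first $n$ rows, Doob's inequality gives
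$$\mathbb P\big(\max_n\sup|F_n-F_n(z_0)|>r/10\big)\le Cv^2/r^2.$$
Outside this event, (26) holds on the arc provided that all $|\xi_n|\le1/4$ and all $|F_n|\ge r$ at $z_0$. Take $r=v^{1/5}$ and apply the Lemma. Then (26) fails on the arc with probability at most

$$C\big[\epsilon(H(z_0))^{1/3}+v^{8/5}\big].\tag{27}$$

By conjugation symmetry, it remains to cover $0\le\theta\le\pi$ with arcs. Put $\theta_0=g/\tau\le\gamma$. Equation (12) gives $g/a_j\le2g/\alpha_j+\nu$ for $j\ge2$. Hence $a_j\ge\theta_0/2$ and $\sum_{j\ge2}(g/a_j)^2\le9$.

For $0\le\theta\le\gamma$, we have $\|G\|\le Cg/(\theta+\theta_0)$ and $g/(\theta+\theta_0)\ge1/(2N)$. Since $k\ge cN^\kappa$, (14) and (18) give
$$\|H'\|_F\le\frac C{\theta+\theta_0},\qquad\epsilon(H)\le C\Big(\frac g{\theta+\theta_0}\Big)^\kappa.$$

Split $[0,\gamma]$ into the ranges $2^i\theta_0\le\theta+\theta_0\le2^{i+1}\theta_0$, for $i\ge0$. Put $\tau_i=2^{-i}\tau$, and cut the $i$th range into $n_i=\lceil\tau_i^{-\kappa/6}\rceil$ equal arcs. Each has $v\le C/n_i$, so the sum of (27) over these arcs is at most
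$$C\sum_in_i\big(\tau_i^{\kappa/3}+n_i^{-8/5}\big)\le C\tau^{\kappa/10}.$$

Treat $[\gamma,\pi]$ as a single arc with $z_0=e^{i\gamma}$. By (14), it has $v\le Ck^{-1/2}\le C\tau^{\kappa/2}$, so it contributes at most $C\tau^{\kappa/3}$. ∎

*Proof of Theorem 3*: We show that a high-order finite difference of $\log F$ has Gaussian fluctuations of order one. We then show that this difference would be tiny if $F$ had no zero nearby.

We may take $\varepsilon\le1/4$. Write $z=1+u_*(1+\zeta)$ with $|\zeta|\le1/2$, and regard $F,G,H$ as functions of $\zeta$. Equation (6) says that $g/u_*=M^{-1/2}$. The eigenvalues of $G$ on $\mathbf 1^\perp$ are therefore $-M^{-1/2}p_j/(1+p_j\zeta)$. Since $M\le N$, (13) and (18) give

$$\|H-G\|_F\le CM^{-\kappa/2},\qquad\epsilon(H)\le CM^{-\kappa}.\tag{28}$$

*Step 1: fluctuations near the edge.* Fix a small $\kappa'\in(0,\kappa/2)$ and an integer $m>2/\kappa'$. Put $\psi=M^{-\kappa'}$ and $H_i=H(i\psi)$ for $i=1,\dots,m+1$. These matrices are real and symmetric. Uniformly for $0\le p\le1$,
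$$[(1+i\psi p)(1+j\psi p)]^{-1}=1-(i+j)\psi p+O(\psi^2p).$$
Using (28) and $\Delta=M^{-o(1)}$, we obtain
$$1-\operatorname{tr}H_iH_j=(i+j)\psi\Delta\,(1+o(1)).$$

Apply the Lemma to every pair $(H_i,H_j)$, with $\delta=\psi\Delta$ and $\epsilon=CM^{-\kappa}$. If $\kappa'$ is small enough, both $\delta^{-C}\epsilon^{1/3}$ and $\epsilon^{1/6}/\delta$ tend to zero. Taking logarithms in (21) gives

$$\sum_nt_n^{(i)}\cdot t_n^{(j)}=-\log(\psi\Delta)-\log(i+j)+o_P(1),\tag{29}$$

where $o_P(1)$ tends to zero in probability.

At each point $i\psi$, the martingale $\sum_n(\xi_n^2-\|t_n\|^2)$ has total conditional variance at most $\chi\sum_n\|t_n\|^4$. The sum $\sum_n|\xi_n|^3$ has compensator at most $(\chi\sum_n\|t_n\|^4\sum_n\|t_n\|^2)^{1/2}$. Both bounds are $o_P(1)$ by (20), so by stopping, both sums are $o_P(1)$. Equation (19) now shows that $F(i\psi)>0$ with high probability, and that
$$\log F(i\psi)=-\sum_nx_n^Tt_n^{(i)}+\tfrac12\log(2i\psi\Delta)+o_P(1).$$

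Let $\omega_i=(-1)^{i-1}\binom m{i-1}$, and consider the $m$th difference
$$\mathcal D=\sum_i\omega_i\log F(i\psi).$$
The terms $\log(\psi\Delta)$ cancel because $\sum_i\omega_i=0$. By (29), the total conditional variance of the martingale part of $\mathcal D$ converges in probability to
$$\Sigma=-\sum_{i,j}\omega_i\omega_j\log(i+j)=\int_0^\infty e^{-2t}(1-e^{-t})^{2m}\,\frac{dt}t>0.$$
By (20), the conditional fourth moments of its increments sum to $o_P(1)$. These two facts imply the hypotheses of the martingale central limit theorem [16, Corollary 3.1]. Hence $\mathcal D$ converges in law to a normal variable with variance $\Sigma>0$.

*Step 2: an upper bound on $F$.* At most $64M/\Delta^2$ modes have $p_j>\Delta/8$. By the definition of $\Delta$, the remaining modes satisfy $M^{-1}\sum p_j^2\le1-7\Delta/8$. Their contribution to $\|G\|_F^2$ is at most
$$(1-7\Delta/8)(1-\Delta/16)^{-2}\le1-5\Delta/8.$$
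For large $N$, (28) shows that their contribution to $\|H\|_F^2$ is at most $1-\Delta/2$, and that every $|\eta_j|\le1$. By (17), uniformly on $|\zeta|\le1/2$,
$$\mathbb E|F|^2\le\int_0^\infty e^{-\Delta t/2}(1+t)^{64M/\Delta^2}dt\le\exp(M^{1+o(1)}).$$
The mean value inequality for $|F|^2$ and Markov's inequality give $\log|F|\le M^2$ on $|\zeta|\le1/4$, with high probability. By (22), also $\log F(\psi)\ge-M^2$ with high probability.

*Step 3: a zero must exist.* Suppose that these bounds hold and that $F$ has no zero in $|\zeta|<\varepsilon$. Then $\log F$ has an analytic branch on this disc that is real on the real axis. The Borel–Carathéodory inequality bounds its modulus by $CM^2$ on $|\zeta|\le\varepsilon/4$. Cauchy's estimate then bounds its $m$th derivative by $CM^2$ on $[0,(m+1)\psi]$. Consequently
$$|\mathcal D|\le CM^2\psi^m\to0.$$
By Step 1, the probability of this event tends to zero. So with high probability $F$ has a zero in $|\zeta|<\varepsilon$, and Eq. (10) gives the eigenvalue. ∎

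*Proof of Theorem 4*: On the lattice, $\ell_j\asymp(j/N)^{2/d}$ for $j\ge2$, where $\asymp$ means equality up to constant factors. Thus $f\to0$ in cases (a) and (b). All the stability claims follow from Theorem 2.

For instability, we check the hypotheses of Theorem 3. If $D_G=0$, then $M=N-1$ and $\Delta=1$. Otherwise put $\ell_*=ku_*/D_G$. Then $p_j=\ell_*/(\ell_*+\ell_j)$, and Eq. (6) reads

$$\sum_{j\ge2}(\ell_*+\ell_j)^{-2}=\beta^{-2}\sum_{j\ge2}\ell_j^{-2}.\tag{30}$$

This implies $\ell_*\ge(\beta-1)\ell_2$. In case (a), with $\beta\ge1+\delta$, it follows that all $p_j\ge c$. Hence $M\ge cN$ and $\Delta\ge c$.

On the lattice, put $j_*=N\min\{1,\ell_*\}^{d/2}$, so that $p_j\asymp\min\{1,(j_*/j)^{2/d}\}$. For $d\le3$ and $\beta\to\infty$, the bound on $\ell_*$ gives $j_*\to\infty$. Summing over $j$ gives $M\asymp j_*$ and $\Delta\asymp1$.

Now let $d\ge4$ and $\beta\ge1+\delta$. Take $j_0=\lceil N^c\rceil$ if $d=4$, and $j_0=\lceil cN\rceil$ if $d\ge5$. For small $c$ and large $N$, the modes $j\ge j_0$ carry at least the fraction $1/(1+\delta)$ of $B$. Equation (30) then forces $(1+\ell_*/\ell_{j_0})^2\ge1+\delta$, so $j_*\ge cj_0$. For $d=4$, this gives $M\ge cN^c$ and $\Delta\ge c/\log N$. For $d\ge5$, it gives $M\ge cN$ and $\Delta\ge c$. Theorem 3 applies in every case.

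It remains to treat $d\le3$ with fixed $\beta\in(0,1)$. At $z=1$, the eigenvalues of $G$ are $-\beta\ell_j^{-1}(\sum_{i\ge2}\ell_i^{-2})^{-1/2}$. Since $\sum_{m\ne0}|m|^{-4}<\infty$, they converge as a square-summable sequence to a limit $\eta^\infty$, with norm $\beta$ and $\eta_2^\infty\ne0$. By (13), the eigenvalues of $H$ converge to the same limit.

By orthogonality, restricting the sum (16) to modes $j\le j_1$ causes a mean square error of at most $C\sum_{j>j_1}|\eta_j|^2$. In the real Fourier basis, the coordinates of each $\phi_j$ are at most $\sqrt{2/N}$. By (15) and Lyapunov's central limit theorem, the variables $\phi_i^TX\phi_j$ with $2\le i,j\le j_1$ converge jointly to independent standard normals $\Xi_{ij}$.

Hence $F(1)$ converges in law to the series (16) built from $\Xi$ and $\eta^\infty$. This limit has the form $U-\eta_2^\infty\Xi_{22}U'$, where $(U,U')$ is independent of $\Xi_{22}$ and $\mathbb EU'=1$. It is therefore negative with positive probability, so $\liminf\mathbb P(F(1)<0)>0$. Since $F(z)\to1$ as $z\to+\infty$, the event $F(1)<0$ gives a real eigenvalue greater than one. ∎

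## VII. DISCUSSION

We have shown that stability of the 3-D map does not imply stability of the rate equations, even with identical cells. For the networks of Theorem 4, the missing condition is a lower bound on $D_G$ given by Eq. (5). It depends on the whole Laplacian spectrum through $\sqrt B$. In three dimensions this factor grows like $N^{1/6}$, whereas the inverse spectral gap grows like $N^{2/3}$.

To indicate the scales, we evaluate the formulas for the values used in Ref. [1]: $N=1000$, $k=50$, $w\approx1/k$ and $D_G=D_S=5\times10^{-5}$. These are estimates from asymptotic results, not simulations. At the default supply rate $C_1=6\times10^{-8}$, the instability at $D_G=0$ has growth time $1/u_*\approx6\times10^9$ steps, so it would be easy to miss. At $C_1=10^{-3}$, which still satisfies (4), the Erdős–Rényi glial network has $D_c\approx3\times10^{-6}$, well below $D_G$. A $32\times32$ glial lattice has $D_c\approx3\times10^{-4}$, well above it.

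Our results concern linear stability of the noise-free equations. They do not determine the state that replaces an unstable fixed point, or the avalanche statistics of the stochastic model. The threshold theorems do not cover bounded in-degree, unequal weights or in-degrees, or spatially local synapses. The last case is of particular interest, because the growth in Eq. (7) comes from combining long-range synapses with short-range transport.
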